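# Reconstructing Diffusion Samples from the Bayes Classifier: A Quasi-Polynomial Law for Clustered Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a diffusion model denoises data with $K$ clusters, its posterior class probabilities trace out a path in the simplex. This path is usually studied for the label it selects. We ask how much of the generated sample it determines. For Gaussian mixtures with at most four clusters, any short piece of the path determines the current state up to a symmetry of the classifier. This can fail with five clusters. For generic mixtures of three or more low-rank clusters, the path determines the sample exactly. We then find the cost of reconstruction for a fixed number $K\ge3$ of clusters on random $M$-dimensional subspaces, with ambient dimension polynomial in $M$. Given $N$ readings of the log-odds at precision $1/N$, recovering the direction of the sample within its cluster takes $N=M^{\Theta(\log M)}$. The lower bound holds for every estimator. With two such clusters, no number of readings suffices.

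## 1. Introduction

Diffusion models generate data by reversing a noising process (Ho et al., 2020; Song et al., 2021). For clustered data, the drift of the reverse process averages the scores of the clusters, with weights given by the Bayes classifier of the current noisy state. Every generated sample therefore comes with a path of $K$ posterior weights.

These weights have mainly been used to locate the moment at which the label is chosen. Biroli et al. (2024) and Achilli et al. (2026) study this speciation transition by methods of statistical physics, and Li and Chen (2024) bound its time window. Handke et al. (2026) track the entropy of the weights, while Bozorgnia (2026) studies the partition they induce. Our starting point is Iguchi and Fearnhead (2026), who treat denoising as dynamical Bayesian classification for Gaussian clusters in $\mathbb R^D$ with different, nearly low-rank covariances. They prove that the weights concentrate once the signal-to-noise ratio (SNR) is of order $\log(KD)/D$. After that, the process fills in the details of a sample from one cluster.

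Does the classifier know those details? If the clusters share a covariance, the log-odds are affine in the state and the weights form an autonomous diffusion of dimension at most $K-1$. With different covariances, the log-odds are quadratic. Their volatility then depends on the state, and so does the volatility of that volatility. We show that this hierarchy can encode the whole sample, and we determine how finely the path must be observed to decode it.

### 1.1. Our Contributions

- **Exact reconstruction.** For $K\le4$ and arbitrary means and covariances, the path determines the state up to an isometry preserving the classifier. Four is the largest such $K$ (Theorem 1). For almost every mixture of $K\ge3$ low-rank clusters, the sample is a function of the path (Corollary 1).
- **Matching finite bounds.** For $K\ge3$ random $M$-dimensional subspaces, $D^CM^{C\log M}$ readings recover the direction of the sample within its cluster, up to sign (Theorem 2). With $M^{c\log M}$ readings, every estimator is asymptotically orthogonal to that direction (Theorem 3).

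We know of no earlier treatment of this reconstruction problem, but several ingredients have a history. Filtrations of quadratic Brownian functionals were studied by Yor (1979) and Auerhan and Lépingle (1981). Crisan et al. (2009) use quadratic variation as an extra observation in filtering. The Jordan algebra of quadratic forms under the gradient product appears in Mendes and Radeschi (2020), and our five-cluster example adapts the Clifford foliations of Radeschi (2014).

The upper bound iterates the variance estimator of Zhou (1996); see Vetter (2015) for the estimation of volatility of volatility. Its last step uses the semidefinite lifting of Candès et al. (2013). That words of logarithmic length span a generic matrix algebra is due to Klep and Špenko (2016). We need a stable form of this phenomenon, realised by symmetric products of depth only $\log_2\log M+O(1)$. The lower bound comes from a coupling in which each level of the hierarchy squares the discrepancy of the level above.

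Section 2 fixes the model and Section 3 presents the results. Sections 4 and 5 prove the two finite bounds, and Section 6 concludes. The Appendix contains the random matrix estimates.

*Notation.* We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The $r$-th largest eigenvalue of $Y$ is $\lambda_r(Y)$. For matrices, $S\circ S'=SS'+S'S$ and $\{u\}=u+u^\top$, and $O(\cdot)$ refers to the operator norm. A *Jordan monomial* is an expression built using only $\circ$. Positive constants $c,C$ may change between lines and depend only on $K$ and the stopping level $\varepsilon$.

## 2. Setup

### 2.1. Denoising and the Classifier Path

Let the label $J$ have probabilities $\pi_1,\dots,\pi_K>0$, and let $X_0\sim\mathcal N(\mu_J,\Sigma_J)$. The covariances may be singular. Put $X_t=X_0+B_t$, where $B$ is an independent Brownian motion in $\mathbb R^D$, so that $t=1/\mathrm{SNR}$. The Ornstein–Uhlenbeck convention differs by a rescaling and a time change, which do not affect the weights.

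An exact denoising trajectory has the law of $(X_t)$ read in decreasing $t$. We may therefore do all stochastic calculus in increasing $t$. For $t>0$, set

$$
W_t^{[k]}(x)=\mathbb P(J=k\mid X_t=x),\qquad \ell_t^{jk}(x)=\log\frac{W_t^{[j]}(x)}{W_t^{[k]}(x)} .
$$

Each $\ell_t^{jk}$ is a polynomial of degree at most two. The *classifier path* is $t\mapsto W_t(X_t)$. Our observer knows the mixture and sees this path, but does not see $X_t$.

### 2.2. Random Subspaces and Finitely Many Readings

For the finite bounds we use a mixture of low-rank Gaussians, as in Wang et al. (2024), with subspaces in random position.

**Assumption 1.** The number of clusters $K$ and the stopping level $\varepsilon\in(0,1)$ are fixed. We have $D\ge M^2$ and $\|\mu_k\|\le D$. Each $\Sigma_k=P_k$ is the orthogonal projection onto a subspace $E_k$. The $E_k$ are independent and uniform among the $M$-dimensional subspaces orthogonal to all the means.

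This allows the separation $\|\mu_j-\mu_k\|^2=\Theta(D)$ of Iguchi and Fearnhead (2026). Under Assumption 1,

$$
\ell_t^{jk}(x)=\frac{x^\top(P_j-P_k)x}{2t(1+t)}+\frac{\langle\mu_j-\mu_k,x\rangle}{t}+\text{a known function of }t. \tag{1}
$$

An observer with budget $N$ takes $N$ *readings*. A reading at time $t$ is the vector $(\ell_t^{kK}(X_t))_{k<K}$ plus independent $\mathcal N(0,N^{-2}I)$ noise. We use the log-odds because the losing weights are exponentially small after commitment. The targets are the directions

$$
\omega_k=P_kX_\varepsilon/\|P_kX_\varepsilon\| .
$$

For $k=J$, this is the direction of the generated sample within its cluster. Negating the space $E=E_1+\dots+E_K$ preserves the model, so the sign of $\omega_k$ cannot be recovered. We score a unit vector $\hat\omega$ by $\langle\hat\omega,\omega_k\rangle^2$.

Given $J$, the vector $P_kX_\varepsilon$ is a centred Gaussian on $E_k$ with covariance between $\varepsilon I$ and $2I$. Its squared norm is at least $\varepsilon M/2$ except with probability $e^{-cM}$. The Gaussian maximal inequality therefore gives, for fixed unit vectors $v_1,\dots,v_n$,

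$$
\mathbb E\Big[\max_{i\le n}\langle v_i,\omega_k\rangle^2\,\Big|\,J\Big]\le \frac{C\log(2n)}{M}. \tag{2}
$$

## 3. Reconstruction from the Posterior Weights

### 3.1. Overview

For polynomials $f,g$ of degree at most two, define the *bracket* $\Gamma(f,g)=\langle\nabla f,\nabla g\rangle$. It again has degree at most two. If the coefficients are smooth in time, Itô's formula gives

$$
\frac{d}{dt}\big[f_\cdot(X_\cdot),g_\cdot(X_\cdot)\big]_t=\Gamma(f_t,g_t)(X_t). \tag{3}
$$

Quadratic covariation is a measurable function of the two paths, and the right side of (3) is continuous. By induction, the classifier path on any interval determines every iterated bracket of the log-odds along the trajectory on that interval.

With finitely many readings, each bracket costs a square root of the time resolution. The question then becomes how many nested brackets are needed. Table 1 gives the answer.

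*Table 1. Best expected squared correlation with $\omega_k$ under Assumption 1.*

| | $N\le M^{c\log M}$ | $N\ge D^CM^{C\log M}$ |
|---|---|---|
| $K=2$ | $o(1)$ | $o(1)$ |
| $K\ge3$ | $o(1)$ | $1-o(1)$ |

### 3.2. Exact Reconstruction

A *symmetry of the classifier* at time $t$ is a Euclidean isometry $g$ with $W_t(g(x))=W_t(x)$ for all $x$.

**Theorem 1 (Reconstruction up to Symmetry).** *Let $\mathcal I\subset(0,\infty)$ be an interval of positive length, and let $t\in\mathcal I$.*

*(i) For every Gaussian mixture with $K\le4$, there is a measurable function $\hat X$ of the classifier path on $\mathcal I$ such that, almost surely, $\hat X$ is the image of $X_t$ under a symmetry of the classifier at time $t$.*

*(ii) There is a mixture of five Gaussians in $\mathbb R^8$ for which no such function exists, even when $\mathcal I=(0,\infty)$.*

We use the following theorem of Cohn (1954). Consider a real noncommutative polynomial in at most three variables, homogeneous of positive degree. If it is unchanged by reversing every word, then it is a linear combination of Jordan monomials of the same degree.

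*Proof of (i).* Write $\ell_t^{kK}(x)=f_k(x)=\frac12\tilde x^\top F_k\tilde x$, where $\tilde x=(x,1)$ and $F_k$ is symmetric. Let $A_k=\nabla^2f_k$.

The product $F*F'=F\,\mathrm{diag}(I_D,0)\,F'$ is associative, and transposition reverses it. The bracket corresponds to $F*F'+F'*F$. There are at most three matrices $F_k$, so Cohn's theorem applies to the sum of any word in them and its reverse. Hence the span of the $f_k$ and their iterated brackets contains all the functions

$$
f_k(x),\qquad \nabla f_j(x)^\top A_{i_1}\cdots A_{i_r}\nabla f_k(x)\quad(r\ge0). \tag{4}
$$

By (3), the path determines their values at $X_t$. They span a finite-dimensional space of polynomials, so we can measurably select a point $\hat X$ with the same values.

Suppose the functions (4) agree at $x$ and $y$. The map

$$
A_{i_1}\cdots A_{i_r}\nabla f_k(x)\longmapsto A_{i_1}\cdots A_{i_r}\nabla f_k(y)
$$

preserves inner products. It therefore defines an isometry between two subspaces invariant under all $A_k$, and it intertwines their actions.

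The $A_k$ are symmetric, so their action is completely reducible. The orthogonal complements of the two subspaces are thus isomorphic representations. The polar factor of an isomorphism between them is an intertwining isometry. We obtain an orthogonal matrix $O$ that commutes with every $A_k$ and satisfies $O\nabla f_k(x)=\nabla f_k(y)$.

Since also $f_k(x)=f_k(y)$, Taylor's formula shows that $g(z)=y+O(z-x)$ preserves every $f_k$. So $g$ is a symmetry taking $x$ to $y$.

*Proof of (ii).* Take four anticommuting symmetric orthogonal matrices $S_1,\dots,S_4$ on $\mathbb R^8$. On pairs of quaternions, the maps $(a,b)\mapsto(qb,\bar qa)$ with $q\in\{1,\mathbf i,\mathbf j,\mathbf k\}$ will do. The product $S_5=S_1S_2S_3S_4$ is symmetric and orthogonal, and it anticommutes with the other four. Let $h_a(x)=x^\top S_ax$.

Choose affinely independent unit vectors $v_1,\dots,v_5\in\mathbb R^4$. Set $\mu_k=0$ and $\Sigma_k=\frac12(I+\sum_{a\le4}v_{ka}S_a)$. These covariances are projections of rank four, so (1) holds, and the weights are in bijection with $(h_1,\dots,h_4)$. A symmetry of the classifier is therefore linear and commutes with $S_1,\dots,S_4$. In particular it preserves $h_5$.

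On the other hand,

$$
\Gamma(h_a,h_b)=4\delta_{ab}\|x\|^2,\qquad \Gamma(h_a,\|x\|^2)=4h_a,\qquad \Delta h_a=0 .
$$

Thus the Laplacian acts on polynomials in $(\|x\|^2,h_1,\dots,h_5)$ by an operator that lowers degree and commutes with $h_5\mapsto-h_5$. Anticommutation also gives $h_5(X_0)=0$. All joint moments of these six processes are therefore invariant under this sign change. Quadratic forms in Gaussian vectors have exponential moments, so the joint law is invariant too. Since $h_5(X_t)\ne0$ almost surely, it is not a function of the classifier path. ∎

Generic mixtures leave no ambiguity about the sample.

**Corollary 1.** *Let $K\ge3$ and $\Sigma_k=L_kL_k^\top$ with $L_k\in\mathbb R^{D\times M_k}$. Suppose that $M_k\ge1$ and that any three of the $M_k$ sum to at most $D$. For Lebesgue-almost every $(L_k,\mu_k)_{k\le K}$, the sample $X_0$ is almost surely a function of the classifier path.*

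*Proof.* Fix $t$ and three clusters, say $1,2,3$. Let $E_k$ be the range of $\Sigma_k$ and put $E=E_1+E_2+E_3$. For almost all parameters, this sum is direct, the nonzero eigenvalues of each $\Sigma_k$ are simple, and no two principal axes of different clusters are orthogonal. The proof of Theorem 1(i) recovers $X_t$ up to an isometry $g(z)=Oz+b$ preserving the log-odds among these three clusters.

Put $T_k=t^{-1}I-(\Sigma_k+tI)^{-1}$, which has range $E_k$. The matrix $O$ commutes with each Hessian $T_j-T_k$, whose range is $E_j+E_k$. Taking intersections shows that $O$ preserves each $E_k$. The matrix $OT_kO^\top-T_k$ does not depend on $k$ and has range in every $E_k$, so it vanishes. Hence $O$ maps each principal eigenvector to itself or its negative. Non-orthogonality forces a common sign, so $O=\pm I$ on $E$.

Let $a_j=\nabla\ell_t^{j3}(0)$ for $j=1,2$. Differentiating $\ell_t^{j3}(g(z))=\ell_t^{j3}(z)$ gives $(T_j-T_3)b=(O-I)a_j$.

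If $O=-I$ on $E$, this confines $(P_Ea_1,P_Ea_2)$ to a fixed proper subspace of $E\times E$. That pair is a surjective linear function of the means, so this case is excluded for almost all means. Thus $O=I$ on $E$, and the same equations give $P_Eb=0$. The path therefore determines $P_EX_t$.

Apply this to all triples and to $t=1/n$, and let $n\to\infty$. This determines the projection of $X_0$ on every $E_k$. The clusters are mutually singular, so by martingale convergence $W_t(X_t)$ also identifies $J$ as $t\downarrow0$. Finally, $X_0-\mu_J\in E_J$. ∎

### 3.3. The Number of Readings

In the next two theorems, the conclusion holds with probability $1-o(1)$ over the subspaces as $M\to\infty$, uniformly in the other parameters. Expectations are over the trajectory and the reading noise. They may also be conditioned on any value of $J$.

**Theorem 2 (Upper Bound).** *Let Assumption 1 hold with $K\ge3$, and let $N\ge D^CM^{C\log M}$. From $N$ equally spaced readings in $[\varepsilon,2\varepsilon]$, one can compute unit vectors $\hat\omega_1,\dots,\hat\omega_K$ with*

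$$
\mathbb E\langle\hat\omega_k,\omega_k\rangle^2\ge1-C/M .
$$

**Theorem 3 (Lower Bound).** *Let Assumption 1 hold, and let $N\le M^{c\log M}$. Take $N$ readings at any times in $[\varepsilon,M^{\log M}]$, possibly chosen adaptively. For every $k$, every unit vector $\hat\omega$ computed from them satisfies*

$$
\mathbb E\langle\hat\omega,\omega_k\rangle^2\le M^{-1/6}.
$$

When $D$ is polynomial in $M$, the required budget is therefore $M^{\Theta(\log M)}$. When $M$ is large and fixed, it is at most polynomial in $D$. The third cluster is essential.

**Proposition 1.** *Let Assumption 1 hold with $K=2$. Every unit vector $\hat\omega$ computed from the entire noiseless classifier path satisfies $\mathbb E\langle\hat\omega,\omega_k\rangle^2\le C\log(2M)/M$.*

*Proof.* We may assume that $M$ is large. The principal vectors split $E_1+E_2$ into $M$ orthogonal planes, each containing one vector of an orthonormal basis of $E_k$. Negating any set of these planes preserves both clusters and leaves the path unchanged. Averaging over the signs gives, in that basis,

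$$
\mathbb E\langle\hat\omega,\omega_k\rangle^2=\mathbb E\sum_i\hat\omega_i^2\,\omega_{k,i}^2\le\mathbb E\max_i\omega_{k,i}^2 .
$$

Now apply (2). ∎

### 3.4. Overview of the Proofs of Theorems 2 and 3

Brackets of depth $R$ give quadratic forms built from products of up to $2^R$ projections. With three clusters there are exponentially many such products. Their number reaches $M$ when $2^R$ is of order $\log M$. Each bracket takes a square root of the resolution, so depth $R$ costs $M^{\Theta(2^R)}$ readings. The next lemma supplies the geometry needed to prove this in both directions.

Let $D'$ be the dimension of the space orthogonal to the means, and let $\theta=\sqrt{M/D'}\le2M^{-1/2}$. Split $\mathbb R^{KM}$ into $K$ coordinate blocks of size $M$, with projections $Q_1,\dots,Q_K$. A matrix is *graded* if it is block diagonal.

Let $G$ be symmetric, with zero diagonal blocks and independent $\mathcal N(0,1/M)$ entries in the blocks above the diagonal. We identify $G_{jk}=Q_jGQ_k$ with an $M\times M$ matrix when convenient. A matrix $H$ is *admissible* if it is symmetric, has zero diagonal blocks and satisfies $\|H-G\|\le M^{-1/3}$.

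A *word* of length $|w|=r\ge1$ is a sequence $w=(k_1,\dots,k_r)$ of cluster indices with consecutive entries distinct. Its reverse is $\bar w$, and

$$
H_w=Q_{k_1}HQ_{k_2}H\cdots HQ_{k_r}.
$$

**Lemma 3.1.** *We can construct $G$, orthonormal bases $U_k$ of $E_k$, and an orthonormal basis $[\tilde U_1,\dots,\tilde U_K]$ of $E$ so that the following hold with probability $1-o(1)$, simultaneously for all admissible $H$.*

*(a) We have $\|G\|\le C$ and $\tilde U_k=U_k+O(\theta)$. For $j\ne k$, we have $U_j^\top U_k=\theta G_{jk}+O(\theta^2)$.*

*(b) For $L\le c\log M$ and all real coefficients,*

$$
\frac1M\Big\|\sum_{|w|\le L}a_wH_w\Big\|_F^2\ge C^{-L}\sum_{|w|\le L} a_w^2 .
$$

*If $K=3$, then in addition:*

*(c) Every graded orthogonal projection $P$ of rank $r$ satisfies $\|(I-P)HP\|_F^2\ge c\min(r,3M-r)$.*

*(d) For each $j$, we have $\sum_{|w|\le3}H_w^\top Q_jH_w\succeq cI$.*

*(e) Every graded, orthogonal, skew-symmetric $Z$ satisfies $\|HZ-ZH\|\ge c$.*

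The proof is in the Appendix. From now on we fix subspaces satisfying the lemma and take $M$ large.

## 4. Proof of Theorem 2

It suffices to estimate $\omega_1$ from the log-odds among clusters $1,2,3$. We apply Lemma 3.1 to these three subspaces. In this section $E=E_1+E_2+E_3$ and $x_t=P_EX_t$. The symbol $\kappa$ denotes a factor of the form $M^C$, which may change between lines.

### 4.1. Step 1: Estimating One Bracket

Let $\mathcal F_t$ contain $J$, the trajectory up to time $t$, and the readings up to time $t$. Fix a moment order $p_0\ge4$. An Itô process $dF_t=b_t\,dt+\langle\sigma_t,dB_t\rangle$ has *size* $\Lambda$ if $\|b_t\|_{p_0}$ and $\|\sigma_t\|_{p_0}$ are at most $\Lambda$ on $[\varepsilon,2\varepsilon]$.

A random variable $\xi$ is a *$(p,\Lambda)$-increment* on $[s,s+h]$ if it is $\mathcal F_{s+h}$-measurable and

$$
\|\xi\|_p\le\Lambda\sqrt h,\qquad \|\mathbb E[\xi\mid\mathcal F_s]\|_p\le\Lambda h .
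$$

By the Burkholder–Davis–Gundy inequality, a process of size $\Lambda$ has $(p_0,Cp_0\Lambda)$-increments.

Let $t_i=\varepsilon+ih$. An *$(h,p,\Lambda)$-table* for $F$ is a sequence $\hat F_i$, computed from the readings, such that $\hat F_i-F_{t_i}$ is a $(p,\Lambda)$-increment on each cell $[t_i,t_{i+1}]\subset[\varepsilon,2\varepsilon]$. Subsampling at a multiple $h'$ of $h$ gives an $(h',p,\Lambda\sqrt{h/h'})$-table. The bound on the conditional mean is what limits the loss at each level to a square root.

**Lemma 4.1.** *Let $4\le p\le p_0$ and $\Lambda,\Lambda'\ge1$. Suppose that $F$ and $F'$ have size $\Lambda$ and have $(h,p,\Lambda)$-tables. Suppose also that $\langle\sigma_t,\sigma'_t\rangle$ is an Itô process of size $\Lambda'$. If $h'$ is a multiple of $h$ with*

$$
Cp_0^3\Lambda^2\sqrt h\le h'\le\varepsilon,
$$

*then $\langle\sigma_t,\sigma_t'\rangle$ has an $(h',p/2,Cp_0\Lambda')$-table.*

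*Proof.* First take $F'=F$. Consider a coarse cell made of $m=h'/h$ fine cells, numbered $0,\dots,m-1$. Put $d_i=\hat F_{i+1}-\hat F_i$ and

$$
V=\sum_{i=0}^{m-2}d_i^2+2\sum_{i=0}^{m-3}d_id_{i+1}.
$$

Write $\delta_i=F_{t_{i+1}}-F_{t_i}$, $e_i=\hat F_i-F_{t_i}$ and $a_i=\delta_i-e_i$. All three are $(p,\lambda)$-increments on cell $i$, where $\lambda=Cp_0\Lambda$. Substitute $d_i=a_i+e_{i+1}$ and expand $V$. All norms below are in $L^{p/2}$.

The products with both factors in an interior cell $i$ add up to $a_i^2+2a_ie_i+e_i^2=\delta_i^2$. Completing the two end cells to $\delta_0^2+\delta_{m-1}^2$ costs $O(\lambda^2h)$. By Itô's isometry, $\delta_i^2-\int_{t_i}^{t_{i+1}}\|\sigma_t\|^2dt$ is a martingale difference of norm $O(\lambda^2h)$ plus a term of norm $O(\lambda^2h^{3/2})$.

Every other product has its factors in distinct cells at distance at most two. Its norm is $O(\lambda^2h)$. Its conditional mean at the start of the later cell has norm $O(\lambda^2h^{3/2})$.

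Summing and applying Burkholder's inequality gives

$$
\frac V{h'}=\frac1{h'}\int_{t_0}^{t_m}\|\sigma_t\|^2dt+\xi+\zeta,
$$

where $\mathbb E[\xi\mid\mathcal F_{t_0}]=0$ and

$$
\|\xi\|_{p/2}\le Cp\lambda^2\sqrt{h/h'}\le\sqrt{h'},\qquad \|\zeta\|_{p/2}\le C\lambda^2\big(\sqrt h+h/h'\big)\le h' .
$$

For general $F'$, apply this to $F+F'$ and $F-F'$ and polarise. We obtain the cell average of $\langle\sigma_t,\sigma_t'\rangle$ up to a $(p/2,C)$-increment. That average differs from the value at $t_0$ by a $(p/2,Cp_0\Lambda')$-increment. ∎

### 4.2. Step 2: Short Words

Put $A_1=P_1-P_2$ and $A_2=P_1-P_3$. By (1), the readings give tables of mesh $\varepsilon/N$ for the two processes

$$
x_t^\top A_ix_t+2(1+t)\langle\mu_1-\mu_{i+1},X_t\rangle,\qquad i=1,2. \tag{5}
$$

We will take $p_0=O(\log M)$, so their sizes and table constants are at most $D^C$.

For a symmetric matrix $S$ on $E$, the process $F^S_t=x_t^\top Sx_t$ has size $CM\|S\|$. The bracket of $F^S$ and $F^{S'}$ is $2F^{S\circ S'}$. The gradients of the linear terms in (5) are deterministic and orthogonal to $E$, so they add only known functions of time to the brackets. Iterating Lemma 4.1 therefore gives a table for $F^S$ whenever $S$ is a Jordan monomial in $A_1,A_2$ of degree at least two.

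We next extract an admissible matrix. In the basis $[\tilde U_1,\tilde U_2,\tilde U_3]$, Lemma 3.1(a) gives

$$
P_k=Q_k+O(\theta),\qquad P_jP_k=\theta G_{jk}+O(\theta^2)\quad(j\ne k). \tag{6}
$$

The spectrum of $A_1$ on $E$ lies within $O(\theta)$ of the three values $(a_1,a_2,a_3)=(1,-1,0)$. Its three corresponding spectral projections are $Q_k+O(\theta)$. After an orthogonal change of basis of the form $I+O(\theta)$, which preserves (6), we may assume that they are exactly the $Q_k$.

For $j\ne k$ we have $Q_jA_2Q_k=O(\theta)$, and hence

$$
Q_j[A_1,A_2]Q_k=(a_j-a_k)\,Q_jA_2Q_k+O(\theta^2).
$$

Also $[A_1,A_2]=[P_1,P_2]+[P_2,P_3]+[P_3,P_1]$. Together with (6), this gives $Q_jA_2Q_k=\theta\beta_{jk}G_{jk}+O(\theta^2)$, where $\beta$ is symmetric with $\beta_{12}=\frac12$ and $\beta_{13}=\beta_{23}=-1$. Therefore

$$
H=\sum_{j\ne k}\frac{Q_jA_2Q_k}{\theta\beta_{jk}}
$$

is admissible.

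Fix a large constant $m$, to be chosen in Step 5. Let $\phi$ be a polynomial that vanishes to order $m$ at $0$ and $-1$, with $\phi-1$ vanishing to order $m$ at $1$. Put

$$
T=\tfrac12\big(A_1^2+A_2^2+(A_1-A_2)^2\big)=I+O(\theta).
$$

The matrices

$$
\hat Q_1=\phi(A_1),\qquad \hat Q_2=\phi(-A_1),\qquad \hat Q_3=I-(I-T)^m-\hat Q_1-\hat Q_2
$$

are polynomials in $A_1,A_2$ without constant term, and $\hat Q_k=Q_k+O(\theta^m)$.

Call the matrices $\{H_w\}$ with $|w|\le12$ *leaves*. Write each leaf in terms of $A_2$ and the $Q_k$, and replace every $Q_k$ by $\hat Q_k^2$. The resulting *approximate leaf* differs from the leaf by $O(\theta^{m-11})$. It is a reversal-invariant polynomial in $A_1,A_2$ of bounded degree. It has no terms of degree below two, and its coefficients are $O(\theta^{-11})$.

By Cohn's theorem, an approximate leaf is a combination of boundedly many Jordan monomials with coefficients $O(\theta^{-11})$. Their depth is at most a constant $d_0$, which depends on $m$. So $d_0$ rounds of Lemma 4.1 give tables for all approximate leaves, with constant $D^C$ and mesh

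$$
h_0\le D^CN^{-2^{-d_0}}. \tag{7}
$$

### 4.3. Step 3: Long Words at Small Depth

Suppose $u=Q_iuQ_j$ and $v=Q_jvQ_k$, where $i,j,k$ are distinct. Orthogonality of the blocks gives

$$
\{u\}\circ\{v\}=\{uv\}. \tag{8}
$$

Thus one bracket performs an ordinary matrix multiplication, provided that three different blocks are involved.

Let $n=2^R$ be a sufficiently large constant multiple of $\log M$, rounded up to a power of two. Colour $0,\dots,n$ as follows. Set $\gamma_0=1$ and $\gamma_n=2$. Recursively give the midpoint of each dyadic interval the colour missing from its two endpoints.

An *$r$-chain* is a product $u_n\cdots u_1$ in which each $u_i$ equals $H_w$ for a word of length at most $r$ that begins with $\gamma_i$ and ends with $\gamma_{i-1}$. By (8), for every 12-chain $u$, the matrix $\{u\}$ is a Jordan monomial of depth $R$ in the leaves. For two 12-chains,

$$
Q_1\circ\big(\{u\}\circ\{u'\}\big)=2\{u^\top u'\}, \tag{9}
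$$

and this has depth $R+2$.

Let $\mathcal V$ be the list of all products $H_wu$, where $|w|\le3$ and $u$ is a 6-chain. It has at most $\kappa$ members, each of norm at most $\kappa$. Take $v,v'\in\mathcal V$ and $a\in\{0,1,2\}$. In $v^\top H^av'$, the factor between the two chains is a sum of boundedly many word matrices of length at most seven. Absorbing each of them into the second chain gives a 12-chain. Hence the quadratic forms of the matrices (9), evaluated at $x_\varepsilon$, give all the numbers

$$
\langle vx,H^av'x\rangle,\qquad v,v'\in\mathcal V,\quad a\in\{0,1,2\},\qquad\text{where }x=Q_1x_\varepsilon . \tag{10}
$$

### 4.4. Step 4: Stable Inversion

For $y$ in the first block, let $\mathsf V(y)$ be the matrix with columns $vy$, $v\in\mathcal V$.

**Lemma 4.2.** *For every such $y$, we have $\mathsf V(y)\mathsf V(y)^\top\succeq\kappa^{-1}\|y\|^2I$.*

*Proof.* Put $\Phi_r(Y)=\sum_{|w|\le r}H_wYH_w^\top$. These maps take positive semidefinite matrices to graded positive semidefinite matrices.

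Let $P$ be a graded projection of rank $r$, and let $r_0=\min(r,3M-r)$. The matrix $Z=(I-P)HP$ has bounded norm and rank at most $r_0$. By Lemma 3.1(c), at least $\lceil cr_0\rceil$ of its singular values exceed $c$. Its range is orthogonal to that of $P$, and

$$
P+ZZ^\top\preceq C(P+HPH)\preceq C\,\Phi_2(P).
$$

Every graded $Y\succeq0$ dominates $\lambda_r(Y)P$ for some graded projection $P$ of rank $r$. Therefore

$$
\lambda_{r+\lceil cr_0\rceil}(\Phi_2(Y))\ge c\,\lambda_r(Y). \tag{11}
$$

Next put $\Psi_j(Y)=\Phi_3(Q_j\Phi_3(Y)Q_j)$, and let $T_j\succeq cI$ be the sum in Lemma 3.1(d). Keep only the terms in which the outer word is the reverse of the inner one. The Cauchy–Schwarz inequality then gives $\Psi_j(Y)\succeq c\,T_jYT_j$. Hence $\lambda_r(\Psi_j(Y))\ge c\lambda_r(Y)$ for all $r$.

Start from $Y_0=yy^\top$ and set $Y_i=\Psi_{\gamma_i}(\Phi_2(Y_{i-1}))$. The index in (11) moves from $1$ to $3M$ in $O(\log M)$ steps. Thus $Y_n\succeq c^n\|y\|^2I$. Expanding $Y_n$ gives a sum of terms $vy(vy)^\top$ with $v\in\mathcal V$, each repeated at most $C^n$ times. ∎

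**Lemma 4.3.** *Every graded matrix $Z$ lies within $\kappa\|[H,Z]\|$ of a multiple of the identity.*

*Proof.* Since $H$ is symmetric, we may treat the symmetric and skew-symmetric parts separately. Write $\eta=\|[H,Z]\|$.

If $Z$ is symmetric, take a unit eigenvector $y$ in the first block, with eigenvalue $z$. Commuting $Z$ through the factors of $v\in\mathcal V$ gives $\|(Z-zI)vy\|\le\kappa\eta$. Lemma 4.2 then gives $\|Z-zI\|\le\kappa\eta$.

If $Z$ is skew-symmetric and nonzero, rescale so that $\|Z\|=1$. Then $Z^2$ is symmetric and has eigenvalue $-1$, so the first case gives $\|Z^2+I\|\le\kappa\eta$. If $\kappa\eta$ were sufficiently small, the polar factor of $Z$ would contradict Lemma 3.1(e). Thus $\|Z\|\le\kappa\eta$. ∎

**Lemma 4.4.** *Let $x$ lie in the first block, with $1\le\|x\|\le M$. Let $Y\succeq0$ be supported on that block. Suppose that for all $v,v'\in\mathcal V$ and $a\in\{0,1,2\}$,*

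$$
\big|\operatorname{tr}\big(v^\top H^av'(Y-xx^\top)\big)\big|\le\eta\le1 .
$$

*Then $\|Y-xx^\top\|\le\kappa\sqrt\eta$.*

*Proof.* Write $Y=\sum_{i\le M}y_iy_i^\top$ and set

$$
O_i=\mathsf V(y_i)\mathsf V(x)^\top\big(\mathsf V(x)\mathsf V(x)^\top\big)^{-1}.
$$

Each $v$ has its range in a single block, so $O_i$ is graded. The hypothesis and Lemma 4.2 give

$$
\Big\|\sum_iO_i^\top H^aO_i-H^a\Big\|\le\kappa\eta,\qquad a=0,1,2 .
$$

Expanding $\sum_i[H,O_i]^\top[H,O_i]$ shows that $\|[H,O_i]\|\le\kappa\sqrt\eta$. By Lemma 4.3, there are scalars $z_i$ with $\|O_i-z_iI\|\le\kappa\sqrt\eta$. The case $a=0$ then gives $|\sum_iz_i^2-1|\le\kappa\sqrt\eta$.

Let $\Pi$ be the orthogonal projection onto the kernel of $\mathsf V(x)$. Then $\mathsf V(y_i)-O_i\mathsf V(x)=\mathsf V(y_i)\Pi$. By the hypothesis with $a=0$, this has squared norm at most $\kappa\eta$. Consequently $\|\mathsf V(y_i-z_ix)\|\le\kappa\sqrt\eta$. Lemma 4.2 gives $\|y_i-z_ix\|\le\kappa\sqrt\eta$, and summing over $i$ proves the claim. ∎

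### 4.5. Step 5: Final Bound

Choose $\eta=M^{-C}$ so that the error in Lemma 4.4 is at most $1/M$. Evaluate the Jordan monomials (9) on the approximate leaves. Each has at most $2n+1$ leaves, so every intermediate matrix has norm at most $C^n\le\kappa$. The result differs from (9) by $O(\kappa\theta^{m-11})$.

The exponent in this $\kappa$ does not depend on $m$, and $\theta\le2M^{-1/2}$. We can therefore fix $m$ so that the induced error in (10) is at most $\eta/4$ whenever $\|x_\varepsilon\|\le M$.

Take $p_0=2^{d_0+R+3}$, and apply $R+2$ further rounds of Lemma 4.1 with the smallest permitted meshes. The first round gives mesh $h_1\le D^C\sqrt{h_0}$. From then on, all sizes and table constants are at most $\kappa$, including that of the subsampled table for $Q_1$. Hence $h_{i+1}\le\kappa\sqrt{h_i}$, and

$$
h_{R+2}\le\kappa^2h_1^{1/(2n)} .
$$

Recall that $n=O(\log M)$. By (7), taking $N\ge D^CM^{C\log M}$ makes $h_{R+2}$ smaller than any prescribed negative power of $M$.

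The first entry of each final table estimates its quadratic form at time $\varepsilon$ with $L^2$ error at most $\kappa\sqrt{h_{R+2}}$. There are at most $\kappa$ tables. By Chebyshev's inequality, with probability at least $1-C/M$, all the numbers (10) are estimated within $\eta/2$. On an event of the same probability, $\|x\|$ and $\|x_\varepsilon\|$ are of order $\sqrt M$.

Now find $Y\succeq0$ on the first block that matches these estimates within $\eta/2$. This is a semidefinite feasibility problem, and $xx^\top$ is feasible. Lemma 4.4 gives $\|Y-xx^\top\|\le1/M$. Let $\hat\omega_1$ be a leading eigenvector of $Y$. By (6), $\|x-P_1X_\varepsilon\|\le C\theta\sqrt M\le C$. Thus $\langle\hat\omega_1,\omega_1\rangle^2\ge1-C/M$ on these events, which proves the theorem. ∎

## 5. Proof of Theorem 3

We construct two trajectories with almost unrelated samples and almost identical classifier paths. Let $L=2^R$ lie between $\frac12c_1\log M$ and $c_1\log M$, for a small constant $c_1$. In this section $\Lambda$ denotes a factor of the form $C^L$. We choose $c_1$ so that each such factor below is at most $M^{1/100}$. We prove the theorem for $N\le M^{L/3}$.

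### 5.1. Step 1: Reduction and Concentration

Reveal $J$ and the component of the trajectory orthogonal to $E$. Given $J$, that component is independent of $P_EX$. Set

$$
u_s=\frac{P_EX_t}{\sqrt{M(1+t)}},\qquad 1+t=(1+\varepsilon)e^s .
$$

Then

$$
du_s=-\tfrac12u_s\,ds+M^{-1/2}dB_s \tag{12}
$$

for a Brownian motion on $E$, again denoted by $B$. The readings lie in $0\le s\le s_*$, where $s_*=2\log^2M$. The vector $u_s$ is a centred Gaussian with covariance between $cI/M$ and $I/M$.

Put $U=[U_1,\dots,U_K]$, and now define $H$ by $U^\top U=I+\theta H$. This matrix is admissible. For each word, define

$$
v_w(u)=UH_wU^\top u,\qquad f_w(u)=\langle u,v_w(u)\rangle .
$$

Then $f_w=f_{\bar w}$ and $\nabla f_w=v_w+v_{\bar w}$. By (1), the unrevealed part of each log-odds is $\frac M{2t}(f_{(k)}-f_{(K)})(u_s)$. According as $w$ and $w'$ begin with the same letter or not,

$$
\langle v_w,v_{w'}\rangle= f_{w''}\ \text{ or }\ \theta f_{w''},\qquad\text{for a word with }|w''|\le|w|+|w'| . \tag{13}
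$$

Define the typical set

$$
\mathcal G_s=\big\{u:\ |f_w(u)-\mathbb Ef_w(u_s)|<\tfrac12M^{-1/3}\ \text{ for all }|w|\le2L\big\}.
$$

The centred process $g_s=f_w(u_s)-\mathbb Ef_w(u_s)$ solves

$$
dg_s=-g_s\,ds+M^{-1/2}\langle\nabla f_w(u_s),dB_s\rangle,\qquad \mathbb Eg_0^2\le\Lambda/M .
$$

The supremum of $|g_s|$ is at most $|g_0|$ plus twice the supremum of the absolute value of the driving martingale. Doob's inequality gives $\mathbb E\sup_{s\le s_*}g_s^2\le\Lambda s_*/M$. A union bound over the words yields

$$
\mathbb P(u_s\notin\mathcal G_s\text{ for some }s\le s_*)\le M^{-1/4}. \tag{14}
$$

By Lemma 3.1(b), the mean Gram matrix of $(v_w(u_s))_{|w|\le L}$ has its eigenvalues in $[\Lambda^{-1},\Lambda]$. By (13), the same holds for the Gram matrix at each point of the closure of $\mathcal G_s$, after enlarging $\Lambda$.

Order the words by increasing length. Gram–Schmidt orthogonalisation gives

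$$
(v_w(u))_{|w|\le L}=\mathsf O(u)\mathsf R(u),
$$

where $\mathsf O(u)$ has orthonormal columns and $\mathsf R(u)$ is the Cholesky factor of the Gram matrix. Each column of $\mathsf R$ depends only on the corresponding leading submatrix.

On the convex set of Gram matrices $\mathsf G$ with the above eigenvalue bounds, the Cholesky map has Lipschitz constant $C^L$. Indeed, $d\mathsf R\,\mathsf R^{-1}$ is the upper triangular part of $\mathsf R^{-\top}d\mathsf G\,\mathsf R^{-1}$, with the diagonal halved.

### 5.2. Step 2: The Coupling

The *level* of a word is the least $j\ge0$ with $|w|\le2^j$. Define tolerances and gains by

$$
\rho_{R+1}=M^{-1/3},\qquad \rho_j=\rho_{j+1}^2,\qquad \alpha_j=M^{-3/4}/\rho_j\qquad(0\le j\le R).
$$

Thus $\rho_0=M^{-2L/3}$.

Fix $u_0,u_0'\in\mathcal G_0$ with $|f_w(u_0)-f_w(u_0')|\le\rho_0/2$ for all $|w|\le L$. Run (12) from $u_0$. With an independent Brownian motion $\tilde B$, run

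$$
du_s'=\big(-\tfrac12u_s'+b_s\big)ds+M^{-1/2}dB_s',
$$

$$
dB_s'=\mathsf O(u_s')\mathsf O(u_s)^\top dB_s+\big(I-\mathsf O(u_s')\mathsf O(u_s')^\top\big)d\tilde B_s .
$$

Write $e_w=f_w(u_s)-f_w(u_s')$. The control $b_s$ is the solution of least norm to

$$
\langle\nabla f_w(u_s'),b_s\rangle=\alpha_je_w\qquad\text{for every word }w\text{ of level }j\le R. \tag{15}
$$

There is one equation for each pair $\{w,\bar w\}$. By Step 1, the corresponding gradients are linearly independent, with least singular value at least $\Lambda^{-1}$.

Let $\tau$ be the first time at which either process leaves $\mathcal G_s$, or $|e_w|\ge\rho_j$ for some word of level $j\le R$. The coefficients are smooth until then, so the construction is well defined. After $\tau$, set $b_s=0$ and $dB_s'=d\tilde B_s$. By Lévy's characterisation, $B'$ is a Brownian motion.

The control satisfies $\|b_s\|\le\Lambda M^{-3/4}$. By Girsanov's theorem, the KL divergence of the law of $u'$ on $[0,s_*]$ from that of (12) started at $u_0'$ is at most

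$$
\frac M2\,\mathbb E\int_0^{s_*}\|b_s\|^2ds\le\Lambda s_*M^{-1/2}. \tag{16}
$$

By Pinsker's inequality, their total variation distance is at most $M^{-1/5}$.

### 5.3. Step 3: Bounding the Discrepancies

Take a word of level $j\le R$. The Itô corrections for $f_w(u_s)$ and $f_w(u_s')$ are equal constants, so they cancel. The noise $\tilde B$ acts orthogonally to $\nabla f_w(u_s')$. Before $\tau$, equation (15) therefore gives

$$
de_w=-(1+\alpha_j)e_w\,ds+\big\langle\sigma_w,\mathsf O(u_s)^\top dB_s\big\rangle .
$$

Here $\sigma_w$ is $M^{-1/2}$ times the sum of columns $w$ and $\bar w$ of $\mathsf R(u_s)-\mathsf R(u_s')$.

By (13), these columns depend only on forms of level at most $j+1$. Before $\tau$, the discrepancies of those forms are at most $\rho_{j+1}$. At level $R+1$ this holds because both processes lie in $\mathcal G_s$. The Lipschitz bound from Step 1 gives $\|\sigma_w\|\le\Lambda M^{-1/2}\rho_{j+1}$, and hence

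$$
\frac{\|\sigma_w\|}{\sqrt{1+\alpha_j}}\le\Lambda M^{-1/2}\rho_{j+1}\cdot M^{3/8}\rho_j^{1/2}=\Lambda M^{-1/8}\rho_j . \tag{17}
$$

Suppose that $dy_s=-\alpha y_s\,ds+dm_s$, where $m$ is a continuous martingale with $d[m]_s\le\bar\sigma^2ds$. Apply the exponential martingale inequality to $\int_0^se^{\alpha r}dm_r$ on successive intervals of length $1/\alpha$. This gives

$$
\mathbb P\Big(\sup_{s\le s_*}|y_s|\ge|y_0|+z\bar\sigma/\sqrt\alpha\Big)\le2(1+\alpha s_*)e^{-cz^2}.
$$

We use this with the martingale stopped at $\tau$. By (17), a discrepancy that starts below $\rho_j/2$ reaches $\rho_j$ only if $z$ is at least $M^{1/8}/(2\Lambda)$. All gains are at most $M^L$. So the probability that any tolerance is reached by time $\min(\tau,s_*)$ is at most $e^{-M^{1/5}}$.

Let $q(u)$ be the probability that (12), started at $u$, leaves the typical set by time $s_*$. Using (16) for the second process, we obtain

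$$
\mathbb P(\tau\le s_*)\le q(u_0)+q(u_0')+M^{-1/5}+e^{-M^{1/5}} . \tag{18}
$$

On $\{\tau>s_*\}$, the two paths of log-odds differ uniformly by at most $CM\rho_0$. Condition on both paths. By the chain rule for Gaussian readings, the KL divergence between the two transcripts is at most $CN^3M^2\rho_0^2$, even with adaptive times. For $N\le M^{L/3}$, this is at most $CM^{2-L/3}$.

Let $\mathcal T(u)$ be the law of the transcript under the true dynamics started at $u$. Combining the last bound with (16) and (18) gives

$$
\mathrm{TV}\big(\mathcal T(u_0),\mathcal T(u_0')\big)\le q(u_0)+q(u_0')+3M^{-1/5}. \tag{19}
$$

### 5.4. Step 4: Final Bound

Partition $\mathcal G_0$ into cells by rounding each $f_w$ with $|w|\le L$ down to a multiple of $\rho_0/2$. Treat the complement of $\mathcal G_0$ as one more cell, on which $q=1$. Then (19) holds for any two points in the same cell. The logarithm of the number of cells is at most $\Lambda\log^2M$.

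Now draw $u_0$ from its true law. Draw $u_0'$ independently from that law conditioned on the cell of $u_0$. By (14) and (19), replacing the transcript by one drawn from $\mathcal T(u_0')$ changes $\mathbb E\langle\hat\omega,\omega_k\rangle^2$ by at most $5M^{-1/5}$.

After this replacement, $\hat\omega$ is conditionally independent of $u_0$ given the cell. It can do no better than the best assignment of one fixed unit vector to each cell. By (2),

$$
\mathbb E\langle\hat\omega,\omega_k\rangle^2\le5M^{-1/5}+\frac{C\Lambda\log^2M}{M}\le M^{-1/6}.
$$

This proves the theorem. ∎

## 6. Conclusion and Discussion

When clusters have different covariances, the posterior weights can carry the entire sample as well as its label. For three generic low-rank clusters, two scalar curves determine $X_0$, whatever the intrinsic dimension. The information sits in nested volatilities. For random subspaces, it can be extracted with a quasi-polynomial budget, while no budget polynomial in $M$ gives a non-vanishing correlation.

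The finite bounds have several limitations. Their constants do not match, and they assume flat spectra, means orthogonal to the subspaces, and readings with small Gaussian noise. They also concern the exact denoising process. Since the loss is bounded, they transfer with an additive error $\delta$ to any sampler whose path law is within $\delta$ of the exact one in total variation.

Counting words suggests a budget of $M^{\Theta(\log M/\log K)}$ when $K$ grows slowly with $M$. We have not proved this. Identity (3) also holds for non-Gaussian clusters, but the brackets then need not lie in a finite-dimensional space. It would be interesting to know what replaces Theorem 1 in that case.

## Appendix. Proof of Lemma 3.1

### A.1. Gaussian Approximation: Part (a)

Write $U_k=\Xi_k(\Xi_k^\top\Xi_k)^{-1/2}$, where the $\Xi_k$ are independent standard Gaussian $D'\times M$ matrices. Recursively let $\tilde U_k$ be the polar factor of $(I-\sum_{j<k}\tilde U_j\tilde U_j^\top)U_k$. For $j<k$, put $G_{jk}=M^{-1/2}\tilde U_j^\top\Xi_k$. Conditioning on $\Xi_1,\dots,\Xi_{k-1}$ shows that these blocks are independent and have the required law.

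The standard bounds on singular values of Gaussian matrices give $\|G\|\le C$ and $\Xi_k^\top\Xi_k=D'(I+O(\theta))$, except with probability $Ce^{-cM}$. Hence $\tilde U_j^\top U_k=\theta G_{jk}+O(\theta^2)$ for $j<k$, and

$$
U_k=\tilde U_k+\theta\sum_{j<k}\tilde U_jG_{jk}+O(\theta^2).
$$

Multiplying these expansions proves (a).

### A.2. Independence of Short Words: Part (b)

We use the Wick expansion and the Fock model of free probability; see Mingo and Speicher (2017). Let $w$ be a word of length $r+1\ge2$ with equal first and last letters. Wick's formula gives

$$
\mathbb E\,M^{-1}\operatorname{tr}G_w=\sum_{g\ge0}n_g(w)M^{-g},
$$

where the $n_g(w)$ are nonnegative integers independent of $M$. The leading coefficient $n_0(w)$ counts the noncrossing pairings of the $r$ steps of $w$ that match each step with its reverse.

In dimension $M=r$, the left side is at most $\mathbb E\|G\|^r\le C^r$. For $M\ge r$, the terms with $g\ge1$ therefore sum to at most $(r/M)C^r$. The Gaussian Poincaré inequality gives $\operatorname{Var}(M^{-1}\operatorname{tr}G_w)\le C^r/M^2$. Finally, $\|H_w-G_w\|\le C^rM^{-1/3}$ for admissible $H$.

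It follows that, with probability $1-o(1)$, the matrix $(M^{-1}\operatorname{tr}H_w^\top H_{w'})_{|w|,|w'|\le L}$ is within $C^LM^{-1/3}$ of the matrix given by the noncrossing counts.

To bound that matrix below, take an orthonormal family $(\mathsf e_w)$ indexed by words. For $j\ne k$, define an operator $\mathsf G_{jk}$ that annihilates $\mathsf e_w$ unless $w$ begins with $k$. For $w=(k,k_2,\dots,k_r)$, set

$$
\mathsf G_{jk}\mathsf e_w=\mathsf e_{(j,w)}+\mathbf 1\{r\ge2,\ k_2=j\}\,\mathsf e_{(k_2,\dots,k_r)} . \tag{20}
$$

Then $\mathsf G_{jk}^*=\mathsf G_{kj}$. The noncrossing counts are exactly the inner products of the vectors $\psi_w=\mathsf G_{k_1k_2}\cdots\mathsf G_{k_{r-1}k_r}\mathsf e_{(k_r)}$.

Solve (20) for $\mathsf e_{(j,w)}$ and use induction. Each $\mathsf e_w$ is then a combination of the $\psi_{w'}$ with $|w'|\le|w|$, with absolute coefficients summing to at most $2^{|w|}$. The square matrix expressing $(\psi_w)_{|w|\le L}$ in the orthonormal family thus has an inverse of norm at most $C^L$. So the limiting Gram matrix is at least $C^{-L}I$. For $L\le c\log M$ with $c$ small, this dominates the error $C^LM^{-1/3}$, which proves (b).

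### A.3. Absence of Approximate Symmetries: Parts (c)–(e)

Each inequality survives a perturbation of operator norm $o(1)$, so it suffices to treat $G$ on the event $\|G\|\le C$. We use net arguments in the spirit of von Neumann (1942).

By Szarek (1982), the rank-$r$ orthogonal projections of $\mathbb R^M$ have a $\delta$-net in operator norm of size at most $(C/\delta)^{r(M-r)}$. The group $O(r)$ has one of size at most $(C/\delta)^{r(r-1)/2}$. We also use the small-ball bound $\mathbb P(\chi_\nu^2\le\delta^2\nu)\le(C\delta)^\nu$. Throughout, $\delta$ is a small constant and $C$ does not depend on it.

*Part (c).* Let $P$ have block ranks $r_1,r_2,r_3$, with total rank $r$ and $r_0=\min(r,3M-r)\ge1$. For fixed $P$, the variable $M\|(I-P)GP\|_F^2$ has the $\chi_\nu^2$ law. The net has exponent $\nu_0$, where

$$
\nu=\sum_{j\ne k}r_j(M-r_k),\qquad \nu_0=\sum_kr_k(M-r_k).
$$

We have $\nu-2\nu_0=\sum_{j<k}(r_j-r_k)^2\ge0$ and $\nu+\nu_0=r(3M-r)$. Hence $\nu_0\le\nu/2$ and $\nu\ge Mr_0$.

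Moving $P$ to the net changes $\|(I-P)GP\|_F$ by at most $C\delta\sqrt{r_0}$, because the difference of the two projections has rank at most $2r_0$. So the probability that some $P$ with these ranks has $\|(I-P)GP\|_F\le\delta\sqrt{r_0}$ is at most

$$
(C/\delta)^{\nu/2}(C\delta)^\nu\le e^{-M}.
$$

Summing over at most $(M+1)^3$ rank triples proves (c).

*Part (d).* The sum is graded, and the word $(j)$ handles block $j$. For distinct $i,j,k$, it remains to bound $\|G_{jk}y\|+\|G_{ji}G_{ik}y\|$ below over unit vectors $y\in\mathbb R^M$.

For fixed $y$, the first term is distributed as $\chi_M/\sqrt M$. The second is a product of two further independent copies. Both terms are at most $C\delta$ with probability at most $2(C\delta)^M(C\sqrt\delta)^M$. A net of the sphere of size $(3/\delta)^M$ completes the proof.

*Part (e).* There is nothing to prove for odd $M$. For even $M$, an orthogonal skew-symmetric matrix on $\mathbb R^M$ is specified by a subspace of dimension $M/2$ and an isometry onto its orthogonal complement. Szarek's two bounds give a net of size $(C/\delta)^{3M^2/8}$ for each block, and so one of size $(C/\delta)^{9M^2/8}$ for $Z$.

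For fixed blocks $Z_j,Z_k$, the map $Y\mapsto Z_jYZ_k^\top$ is an orthogonal involution of trace zero. Therefore

$$
\sum_{j<k}\|Z_jG_{jk}-G_{jk}Z_k\|_F^2\ \sim\ \frac4M\,\chi^2_{3M^2/2}.
$$

It follows that $\mathbb P(\|[G,Z]\|\le C\delta)\le(C\delta)^{3M^2/2}$. Since $3/2>9/8$, the union bound over the net tends to zero for small $\delta$. ∎
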